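# The Price of Diminishing Sensitivity in Non-Parametric and Kernel CPT Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Bhore and Ghosh showed that bandits with known additive noise can optimize a Cumulative Prospect Theory (CPT) value at the risk-neutral regret rate. Their analysis requires Lipschitz utilities, which excludes the power utility $x^\alpha$ of Tversky and Kahneman. We determine how far their conclusion extends. For concave utilities and arbitrary monotone probability weights, an explicit joint modulus gives a regret bound for general function classes. It also gives the minimax regret of linear and Matérn kernel bandits up to logarithmic factors.

For utility $x^\alpha$ and weights with endpoint exponent $\gamma$, put $\kappa=\min\{1,\alpha+2\gamma\}$. The minimax regret is
$$\widetilde\Theta\big(d^{\kappa}T^{1-\kappa/2}\big)\quad\text{(linear)},\qquad \widetilde\Theta\big(T^{1-\kappa\nu/(2\nu+d)}+T^{1-\alpha\nu/d}\big)\quad\text{(Matérn)}.$$
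Risk sensitivity is therefore free for linear bandits exactly when $\alpha+2\gamma\ge1$. Matérn bandits also need $\alpha\ge d/(2\nu+d)$. Least-squares optimism can suffer regret $T^{1-\alpha/2}$ even in the free regime. We attain the optimal rates with threshold tests that do not depend on the preferences.

## 1 Introduction

CPT [2] departs from expected reward through a weight function, which distorts probabilities, and a utility function, which expresses *diminishing sensitivity* to gains and losses. The standard utility is $x^\alpha$, with the estimate $\alpha=0.88$ in [2]. Its slope at the reference point is infinite.

The bandit literature has concentrated on the weight. With identity utility and known additive noise, the CPT value is $2$-Lipschitz in the mean for every weight. Kolla et al. [3] used this fact for linear bandits. Dey, Bhore and Ghosh [1] used it to recover risk-neutral regret bounds for general function classes and kernels, and extended it to Lipschitz utilities. With utility $x^\alpha$, an error $\delta$ in the mean can cost $\delta^\alpha$, so the same reasoning suggests regret $T^{1-\alpha/2}$.

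Two examples show what this reasoning misses. Moving a sure reward from $0$ to $\delta$ gains $\delta^\alpha$, but a single observation reveals the move. Now take a reward whose density vanishes linearly at the upper end of its support, and move that endpoint from $0$ to $\delta$. This creates a gain of size about $\delta$ with probability about $\delta^2$. Under a weight $w(p)\approx p^\gamma$, that gain is worth $\delta^{\alpha+2\gamma}$, and detecting the move takes nearly $\delta^{-2}$ observations. Regret depends on the value of a shift relative to its visibility. We therefore ask:

> *For which CPT preferences is risk sensitivity free, and what does it cost otherwise?*

We answer this question up to logarithms. The second example turns out to be the worst case: after rescaling, one such noise law is least favorable for all concave utilities and all monotone weights.

### 1.1 Summary of contributions

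**Sharp CPT stability.** We bound the value of a mean shift in terms of its size and its statistical visibility, and construct a noise law that attains the bound (Propositions 1 and 2).

**General function classes.** We extend the Eluder-dimension bound of [1] to concave utilities, with an explicit price factor (Theorem 3 and Corollary 4). The factor is bounded for the Tversky–Kahneman parameters.

**Matching lower bounds.** We determine the linear and Matérn minimax rates (Theorems 5 and 7). For linear bandits, nonlinear weighting alone is free and concave utility alone is free, but together they can change the exponent of $T$. For Matérn bandits, concave utility alone can change it.

**A limit of least squares.** The algorithm NPCB of [1] can incur regret $T^{0.56}$ at the Tversky–Kahneman parameters, where $\widetilde O(\sqrt T)$ is achievable (Proposition 6).

## 2 Problem Formulation

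The learner knows an action set $\mathcal A$ and a class $\mathcal F$ of functions $\mathcal A\to[-1,1]$ containing the true mean $f^*$. In round $t$ it selects $a_t$ and observes $r_t=f^*(a_t)+\epsilon_t$. Given the past and $a_t=a$, the noise is distributed as a variable $\epsilon_a\in[-1,1]$ with mean zero and **known** survival function $S_a(z)=\Pr(\epsilon_a>z)$. Noise laws may have atoms and may vary arbitrarily across arms. All selections below are assumed measurable.

Preferences consist of gain and loss utilities $u_\pm$ and weights $w_\pm$. Each $u_\pm:[0,\infty)\to[0,\infty)$ is continuous, concave, nondecreasing and nonzero, with $u_\pm(0)=0$. Each $w_\pm:[0,1]\to[0,1]$ is nondecreasing, with $w_\pm(0)=0$ and $w_\pm(1)=1$. Write $\bar u=\max\{u_+,u_-\}$. The CPT value of arm $a$ at mean $m$ is
$$\mathcal V_a(m)=\int_0^\infty w_+\big(\Pr(m+\epsilon_a>z)\big)\,du_+(z)-\int_0^\infty w_-\big(\Pr(m+\epsilon_a<-z)\big)\,du_-(z).$$
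It is nondecreasing in $m$. Substituting $y=u_\pm(z)$ gives the form used in [1].

**CPT regret.** Define
$$R(T)=\sum_{t=1}^T\Big[\sup_a\mathcal V_a(f^*(a))-\mathcal V_{a_t}(f^*(a_t))\Big],\qquad R_T^*=\sup_{\text{noise laws}}\ \inf_{\text{algorithms}}\ \sup_{f^*\in\mathcal F}\mathbb E R(T).$$
The symbols $c,C$ denote positive constants that may change between occurrences. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log T$ and constants depending on the preferences. For kernels, constants may also depend on the kernel, dimension and norm bound.

**Resolution of the noise.** We measure probabilities on the variance-stabilizing scale $\theta(p)=\frac2\pi\arcsin\sqrt p\in[0,1]$. The *resolution* of arm $a$ is
$$h_a(x)=\sup_z\big[\theta(S_a(z-x))-\theta(S_a(z))\big],\qquad x\ge0.$$
It measures how well one threshold detects a shift by $x$. It is nondecreasing and subadditive, and equals $1$ for $x>2$. Hence, for $0<\delta\le2$ and $x\ge0$,
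$$h_a(\delta)\ge\frac\delta4,\qquad h_a(x)\ge h_a(\delta)\,\frac{\min\{x,\delta\}}{2\delta}.\tag{1}$$

## 3 Threshold-Test CPT Bandits (TTCB)

**Design.** An arm whose value is very sensitive to its mean must have high resolution. We exploit this by comparing candidate means with threshold tests, arranged in a Le Cam–Birgé tournament [7].

Fix a failure probability $\zeta\in(0,1)$ and dyadic scales $\Lambda=\{1,\frac12,\dots,\delta_0\}$. For each $\delta\in\Lambda$, choose a finite partition $\mathcal P_\delta$ of $\mathcal A$. A single cell is allowed. For each cell $Q\in\mathcal P_\delta$, choose:

- an integer $D_Q\ge\max\{1,\dim_E(\mathcal F|_Q,\delta)\}$, with $\dim_E$ as recalled in Section 4;
- a finite sup-norm cover $\mathcal G_Q$ of $\mathcal F|_Q$ of radius $\rho_Q=\delta/(8\sqrt{D_Q})$;
- for each $f\in\mathcal F$, a representative $g_Q(f)\in\mathcal G_Q$ within $\rho_Q$ of $f$ on $Q$.

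Cells at different scales count as distinct. If there are $n_{\rm c}$ cells in all, set $\beta_Q=\log(e\,n_{\rm c}|\mathcal G_Q|/\zeta)$.

**The tests.** Suppose $g,g'\in\mathcal G_Q$, $a\in Q$, and $x=g'(a)-g(a)-2\rho_Q>0$. By the definition of $h_a(x)$, we can choose $z$ and $0<p<p'<1$ with
$$S_a(z-g(a)-\rho_Q)\le p,\qquad S_a(z-g'(a)+\rho_Q)\ge p',\qquad \theta(p')-\theta(p)=\tfrac12h_a(x).\tag{2}$$
Define the score
$$\ell(g',g;a,r)=\mathbf 1\{r>z\}\log\frac{p'}p+\mathbf 1\{r\le z\}\log\frac{1-p'}{1-p},$$
and put $\ell(g,g';a,r)=-\ell(g',g;a,r)$. Both scores are zero when $|g(a)-g'(a)|\le2\rho_Q$.

**Algorithm 1 (TTCB).** In each round $t$:

1. For each cell $Q$ and $g,g'\in\mathcal G_Q$, compute $L_t(g',g)=\sum_{\tau<t:\,a_\tau\in Q}\ell(g',g;a_\tau,r_\tau)$.
2. Say that $g\in\mathcal G_Q$ *survives* if $L_t(g',g)\le2\beta_Q$ for all $g'\in\mathcal G_Q$.
3. Let $\mathcal C_t=\{f\in\mathcal F:g_Q(f)\text{ survives for every }Q\}$.
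4. Choose $(a_t,f_t)\in\mathcal A\times\mathcal C_t$ maximizing $\mathcal V_a(f(a))$ to within $\bar u(\delta_0)$, and observe $r_t$. If $\mathcal C_t$ is empty, play any arm.

**Modularity and computation.** The preferences enter only in step 4, so the separation of learning from valuation in [1] is preserved. Our guarantees are statistical. We do not claim computational efficiency.

## 4 Main Results

**Complexity measures.** Following [4], an arm $a$ is $\delta$-independent of $a_1,\dots,a_n$ if some $f,f'\in\mathcal F$ satisfy $\sum_j(f-f')(a_j)^2\le\delta^2$ and $|(f-f')(a)|>\delta$. The Eluder dimension $\dim_E(\mathcal F,\delta)$ is the greatest length of a sequence whose members are $\delta'$-independent of their predecessors, for one $\delta'\ge\delta$. The class enters our bound through
$$\Gamma(\delta)=\sum_{Q\in\mathcal P_\delta}D_Q\beta_Q.$$

The preferences enter through the following quantities.

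**Definition (Joint modulus and price).** Let $\omega_\pm(s)=\sup\{|w_\pm(p)-w_\pm(p')|:|\theta(p)-\theta(p')|\le s\}$. Set
$$\Omega(\delta,h)=\max_\pm\ \sup_{k\ge1}\frac{u_\pm(k\delta)\,\omega_\pm(kh)}{k},\qquad \Pi(\eta)=\frac{\Omega(\eta,\eta)}\eta=\max_\pm\ \sup_{s\ge\eta}\frac{u_\pm(s)\,\omega_\pm(s)}s,$$
where $k$ is real.

The function $\Omega$ is nondecreasing in both arguments. It is at most $\bar u(\delta)$, with equality for $h\ge1$. For $b\ge1$,
$$\Omega(b\delta,h)\le b\,\Omega(\delta,h),\qquad \Omega(\delta,bh)\le2b\,\Omega(\delta,h),\qquad \Omega(b\delta,bh)\le b\,\Omega(\delta,h).\tag{3}$$
These follow respectively from concavity of $u_\pm$, subadditivity of $\omega_\pm$, and the substitution $k\mapsto bk$.

### 4.1 Sharp stability

**Proposition 1 (Stability).** If $\delta>0$ and $h_a(\delta)\le h\le1$, then for every $m$,
$$\mathcal V_a(m+\delta)-\mathcal V_a(m)\le4\log_2(4/h)\,\Omega(\delta,h).$$

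**Proposition 2 (A least favorable noise law).** Let $0<\delta\le h\le1$ and $\sigma=\delta/(2h)$. Give the noise the density
$$q_\sigma(z)=\frac{\pi}{4\sigma}\cos\Big(\frac{\pi z}{2\sigma}\Big)\mathbf 1\{|z|\le\sigma\},$$
and let $\mathcal V(m)$ be the resulting CPT value.

(a) If $y=|x|h/\delta\in(0,1]$, then $\int\sqrt{q_\sigma(z)q_\sigma(z-x)}\,dz\ge1-C_0y^2\log(e/y)$, with $C_0$ universal.

(b) Some $m$ with $|m|\le4\delta/h$ satisfies $\mathcal V(m+\delta)-\mathcal V(m)\ge\Omega(\delta,h)/6$.

### 4.2 Regret for TTCB

**Theorem 3 (General regret).** Put $\eta(\delta)=\sqrt{\Gamma(\delta)/T}$. With probability at least $1-\zeta$, TTCB satisfies
$$R(T)\le CT\,\bar u(\delta_0)+CT\log^3(2/\delta_0)\,\max_{\delta\in\Lambda}\Omega\big(\min\{\delta,\eta(\delta)\},\,\eta(\delta)\big),$$
where $C$ is universal.

Using one cell and the finest cover at every scale gives the following bound.

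**Corollary 4 (Eluder-dimension bound).** Let $D=\max\{1,\dim_E(\mathcal F,\delta_0)\}$. Let $N$ be the sup-norm covering number of $\mathcal F$ at radius $\delta_0/(8\sqrt D)$, and put $\Gamma=D\log(eN|\Lambda|/\zeta)$. With probability at least $1-\zeta$,
$$R(T)\le CT\,\bar u(\delta_0)+C\log^3(2/\delta_0)\,\sqrt{\Gamma T}\ \Pi\big(\sqrt{\Gamma/T}\big).$$

**Remark (Comparison with [1]).** Lipschitz utilities give $\Pi=O(1)$, and taking $\delta_0\asymp1/T$ recovers the general bound of [1] up to logarithms. The weaker condition $u_\pm(s)\omega_\pm(s)=O(s)$ already suffices. It holds for every concave utility when the weights are Lipschitz.

*Proof strategy.* The tournament bounds the sum of squared resolutions of past errors. An Eluder argument then allows only $O(\Gamma(\delta)/h^2)$ rounds with error about $\delta$ and resolution about $h$. Proposition 1 bounds the cost of each such round. Appendix B gives the proofs.

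## 5 Special Cases: Linear and Kernel CPT Bandits

### 5.1 Linear CPT bandits

Let $\mathcal F=\{a\mapsto\langle v,a\rangle:\|v\|_2\le1\}$. Here $R_T^*$ also includes a supremum over action sets in the unit ball of $\mathbb R^d$.

**Theorem 5 (Linear minimax regret).** For all preferences, $d\ge2$ and $T\ge d^2$,
$$R_T^*\ge\frac{c}{\sqrt{\log T}}\ d\sqrt T\ \Pi\big(d/\sqrt T\big),$$
with $c$ universal. If $\bar u(x)\le Cx^{\alpha_0}$ on $[0,1]$ for some $\alpha_0>0$, then $R_T^*=\widetilde\Theta\big(d\sqrt T\,\Pi(d/\sqrt T)\big)$.

Thus the price factor in Corollary 4 cannot be improved beyond logarithms. The lower bound uses the single density $q_{1/40}$ for every arm, horizon, dimension and preference.

**Proposition 6 (Least squares is suboptimal).** Let $u_\pm(x)=\lambda_\pm x^\alpha$ with $\lambda_\pm>0$, and let the weights be strictly increasing. For each $T\ge2$, there is a two-armed linear instance with noise variance $1/2$ on which NPCB [1], run with this CPT value, has regret at least $cT^{1-\alpha/2}$ with probability at least $1-1/T$.

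### 5.2 Kernel CPT bandits

Let $\mathcal A=[0,1]^d$. Let $\mathcal F$ be the ball of radius $B\in(0,1]$ in the RKHS of a Matérn kernel of smoothness $\nu>0$, normalized to equal $1$ on the diagonal.

**Theorem 7 (Matérn minimax regret).** For all preferences, $R_T^*=\widetilde\Theta(M_T)$, where
$$M_T=T\sup_{T^{-\nu/d}\le\delta\le T^{-\nu/(2\nu+d)}}\Omega\Big(\delta,\ \big(T\delta^{d/\nu}\big)^{-1/2}\Big).$$

**Remark.** For Lipschitz utilities, $M_T\asymp T^{(\nu+d)/(2\nu+d)}$. In that case the upper bound removes the spatial Hölder condition on the CPT objective used in [1]. The lower bound holds within their bounded-reward model, which the Gaussian bound of [10] does not cover.

### 5.3 Power utilities

Say that a weight has *index* $\gamma\in(0,1]$ if it is absolutely continuous, $w'(p)\le C\min\{p,1-p\}^{\gamma-1}$, and $w(p)\ge cp^\gamma$. This covers the monotone Tversky–Kahneman and Gonzalez–Wu [6] weights with parameter $\gamma$. The identity has index $1$.

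**Corollary 8.** Let $u_\pm(x)=\lambda_\pm x^\alpha$ with $\lambda_\pm>0$ and $0<\alpha\le1$. Up to logarithms, the minimax regrets are as follows. For Prelec weights [5], the last row holds up to a factor $T^{o(1)}$.

| Weights | Linear | Matérn |
|---|---|---|
| Index $\gamma$, $\alpha+2\gamma\ge1$ | $d\sqrt T$ | $T^{(\nu+d)/(2\nu+d)}+T^{1-\alpha\nu/d}$ |
| Index $\gamma$, $\kappa=\alpha+2\gamma<1$ | $d^\kappa T^{1-\kappa/2}$ | $T^{1-\kappa\nu/(2\nu+d)}+T^{1-\alpha\nu/d}$ |
| Discontinuous or Prelec | $d^\alpha T^{1-\alpha/2}$ | $T^{1-\alpha\nu/(2\nu+d)}$ |

If gains and losses have different parameters, the larger rate applies.

The estimates in [2] are $\alpha=0.88$, with $\gamma=0.61$ for gains and $0.69$ for losses. They are free for linear bandits. For Matérn bandits they are free exactly when $d\le44\nu/3$, which fails for $\nu=1/2$ once $d\ge8$. With Prelec or neo-additive weights having a jump, every $\alpha<1$ carries a polynomial price.

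## 6 Conclusion

The risk-neutral guarantees of [1] extend beyond Lipschitz utilities, up to a boundary set by the joint modulus of utility and weight. Past that boundary, every algorithm pays for risk sensitivity even when it knows the noise exactly. Efficient implementations and a comparable formula for nonconcave utilities remain open.

## Appendix A. Other Related Works

CPT estimation with general utilities and unknown distributions is studied in [15]. Finite-armed problems with distorted probabilities are treated in [3, 16, 17]. The weight-dependent lower bounds in [3, 17] rely on unknown reward distributions. In ours, only the location is unknown.

Several of our tools are established. Comparing changes in a functional with Hellinger distance is the modulus-of-continuity method [9]. Compton and Valiant [8] use interval statistics and Le Cam–Birgé tournaments to estimate a location faster than the sample mean. Our counting argument adapts [4], and grouping rounds by noise level is familiar from variance-aware bandits, for example [18]. Domain partitioning and local polynomials appear in [11, 12]. The hypercube and bump families come from [14, Chapter 24] and [10]. The term $T^{1-\alpha\nu/d}$ corresponds to the noiseless accuracy $T^{-\nu/d}$ of [13], passed through the utility.

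Our contributions are the joint modulus, its attainment by one noise shape, and the resulting matching regret bounds.

## Appendix B. Omitted Proofs from Section 4

### B.1 Proof of Proposition 1

Consider gains and drop the subscript $+$. Let $G(z)=w(S_a(z-m))$ and $g(z)=G(z-\delta)-G(z)$. The gain integral increases by $\int_0^\infty g\,du$. We have $0\le g\le\omega(h)$. For every integer $n\ge1$, subadditivity of $h_a$ gives
$$\int_0^{n\delta}g(z)\,dz=\int_{-\delta}^0\big[G(z)-G(z+n\delta)\big]dz\le\delta\,\omega(nh)\le\delta.$$
Concavity gives $u'(z)\le u(k\delta)/(k\delta)$ for almost every $z\ge k\delta$. Put $J=\lceil\log_2(1/h)\rceil$ and split the integral.

- The interval $[0,\delta]$ contributes at most $u(\delta)\omega(h)\le\Omega(\delta,h)$.
- For $k=2^j$ with $0\le j<J$, the interval $[k\delta,2k\delta]$ contributes at most $u(k\delta)\omega(2kh)/k\le2\Omega(\delta,h)$.
- The remainder contributes at most $u(2^J\delta)/2^J\le\Omega(\delta,h)$, because $\omega(2^Jh)=1$.

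The total is at most $2\log_2(4/h)\,\Omega(\delta,h)$.

For losses, apply the same argument to $-\epsilon_a$. Its resolution is at most $h_a$, by the identity $\theta(1-p)=1-\theta(p)$ and passage to left limits. Adding the two bounds proves the claim. ∎

### B.2 Proof of Proposition 2

(a) By scaling and symmetry, take $\sigma=1/2$ and $x=y$. Then $q(z)=\frac\pi2\cos(\pi z)$ on $[-\frac12,\frac12]$. One minus the integral in (a) equals
$$\tfrac12\int\big(\sqrt{q(z)}-\sqrt{q(z-y)}\big)^2dz.$$
Within distance $2y$ of $\pm\frac12$, both densities are $O(y)$, so this region contributes $O(y^2)$. At an interior point whose distance from the endpoints is $s>2y$, we have $|(\sqrt q)'|\le Cs^{-1/2}$ throughout $[z-y,z]$. The integrand there is at most $Cy^2/s$, which integrates to $O(y^2\log(e/y))$. At all other points both densities vanish.

(b) Integrating the density shows that
$$\theta\big(\Pr(m+\epsilon>z)\big)=\frac12+\frac{m-z}{2\sigma},\quad\text{clipped to }[0,1].\tag{4}$$
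Suppose the maximum defining $\Omega=\Omega(\delta,h)$ is attained by gains. For $k\ge1/h$, we have $\omega_+(kh)=1$ and $u_+(k\delta)/k$ is nonincreasing. We can therefore choose $k\in[1,1/h]$ and $p\le p'$ with
$$\theta(p')-\theta(p)\le kh,\qquad u_+(k\delta)\big[w_+(p')-w_+(p)\big]\ge k\Omega/2.$$
Set $m_0=\sigma(2\theta(p)-1)$. By (4), every $z\in[0,k\delta]$ satisfies
$$\Pr(m_0+\epsilon>z)\le p,\qquad \Pr(m_0+2k\delta+\epsilon>z)\ge p'.$$
All other contributions to the value are nondecreasing in the mean, so $\mathcal V(m_0+2k\delta)-\mathcal V(m_0)\ge k\Omega/2$. Among the $\lceil2k\rceil\le3k$ consecutive steps of length $\delta$ starting at $m_0$, one increases $\mathcal V$ by at least $\Omega/6$. The endpoints of all these steps have absolute value at most $\sigma+3k\delta\le7\sigma\le4\delta/h$.

If the maximum is attained by losses, reflect the construction about zero. The density is symmetric, so the same argument applies. ∎

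### B.3 Confidence sets

**Lemma 9.** With probability at least $1-\zeta$, the following hold for all $t$. First, $f^*\in\mathcal C_t$. Second, for each $f\in\mathcal C_t$ and each cell $Q$,
$$\sum_{\tau<t:\,a_\tau\in Q}h_{a_\tau}\Big(\big(|f-f^*|(a_\tau)-4\rho_Q\big)_+\Big)^2\le8\beta_Q.\tag{5}$$

*Proof.* Consider the test (2). If $f^*(a)\le g(a)+\rho_Q$, then $\Pr(r>z)\le p$. The score is larger on $\{r>z\}$, so
$$\mathbb E\,e^{\ell(g',g;a,r)/2}\le\sqrt{pp'}+\sqrt{(1-p)(1-p')}=\cos\big(\pi h_a(x)/4\big)\le e^{-h_a(x)^2/4}.$$
If $f^*(a)\ge g'(a)-\rho_Q$, the same bound holds for $\ell(g,g';a,r)$.

Fix $Q$ and $g\in\mathcal G_Q$. Put $g^*=g_Q(f^*)$ and
$$H_t(g)=\sum_{\tau<t:\,a_\tau\in Q}h_{a_\tau}\Big(\big(|g-g^*|(a_\tau)-2\rho_Q\big)_+\Big)^2.$$
The two bounds above show that $\exp\{L_t(g,g^*)/2+H_t(g)/4\}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\zeta$,
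$$L_t(g,g^*)\le2\beta_Q-H_t(g)/2\qquad\text{for all }t,Q,g.$$
On this event, $g^*$ always survives. If $g$ survives, antisymmetry gives $L_t(g,g^*)\ge-2\beta_Q$, so $H_t(g)\le8\beta_Q$. Apply this to $g=g_Q(f)$ and use $|g-g^*|\ge|f-f^*|-2\rho_Q$ on $Q$. ∎

### B.4 Counting large errors

Write $e_t=|f_t-f^*|(a_t)$.

**Lemma 10.** On the event of Lemma 9, for each $\delta\in\Lambda$ and $h\in(0,1]$, at most $129\,\Gamma(\delta)/h^2$ rounds satisfy both $e_t>\delta$ and $h_{a_t}(\delta)\ge h$.

*Proof.* Fix $Q\in\mathcal P_\delta$ and process such rounds with $a_t\in Q$ in time order. Put $t$ into an existing bucket $I$ if $\sum_{\tau\in I}(f_t-f^*)(a_\tau)^2\le\delta^2$. If no bucket qualifies, open a new one. Each bucket is a $\delta$-independent sequence, so it has at most $D_Q$ members.

Suppose $t$ opens a new bucket, and put $x_\tau=(|f_t-f^*|(a_\tau)-4\rho_Q)_+$. For each existing bucket $I$, the triangle inequality gives
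$$\Big(\sum_{\tau\in I}x_\tau^2\Big)^{1/2}\ge\delta-4\rho_Q\sqrt{D_Q}=\delta/2.$$
Hence $\sum_{\tau\in I}\min\{x_\tau,\delta\}^2\ge\delta^2/4$, and (1) yields $\sum_{\tau\in I}h_{a_\tau}(x_\tau)^2\ge h^2/16$. By (5), there are at most $128\beta_Q/h^2$ existing buckets.

The cell therefore contributes at most $D_Q(1+128\beta_Q/h^2)\le129D_Q\beta_Q/h^2$ rounds. Summing over cells proves the lemma. ∎

### B.5 Proof of Theorem 3

Work on the event of Lemma 9. By optimism and monotonicity, the regret in round $t$ is at most
$$\bar u(\delta_0)+\big[\mathcal V_{a_t}(f^*(a_t)+e_t)-\mathcal V_{a_t}(f^*(a_t))\big].$$
If $e_t\le\delta_0$, Proposition 1 with $h=1$ bounds the bracket by $8\bar u(\delta_0)$.

Group the other rounds by $\delta\in\Lambda$ and dyadic $h\le1$ such that $\delta<e_t\le2\delta$ and $h\le h_{a_t}(\delta)<2h$. By (1), $h>\delta/8$, so there are $O(\log^2(2/\delta_0))$ groups. Within a group, two applications of Proposition 1 and (3) bound the bracket by $C\log(2/\delta_0)\,\Omega(\delta,h)$. By Lemma 10, the group has at most $129\,T\min\{1,\eta^2/h^2\}$ rounds, where $\eta=\eta(\delta)$.

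It remains to check that
$$\min\{1,\eta^2/h^2\}\,\Omega(\delta,h)\le8\,\Omega(\min\{\delta,\eta\},\eta).$$
If $h\le\eta$, this follows from $\delta\le8\min\{\delta,\eta\}$ and (3). If $h>\eta$, then (3) gives $\Omega(\delta,h)\le(h/\eta)\,\Omega(\delta\eta/h,\eta)$, and $\delta\eta/h\le8\min\{\delta,\eta\}$. Summing over groups proves the theorem. ∎

Regret per round is at most $4\bar u(1)$. With $\zeta=1/T$, the bound thus also holds in expectation after adding $4\bar u(1)$.

## Appendix C. Lower Bounds

The *affinity* of two laws with densities $q,q'$ is $\int\sqrt{qq'}$. Shifts of a compactly supported law have infinite relative entropy, so we use the following standard testing bound.

**Lemma 11.** Suppose two instances have identical reward laws outside a set $E$ of arms, and affinity at least $1-\xi\ge0$ at each arm of $E$. Stop the interaction after round $T$, or when the learner selects an arm of $E$ for the $(n+1)$st time, before revealing that reward. The stopped transcripts have total variation distance at most $\sqrt{2n\xi}$.

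*Proof.* Condition on the learner's random seed. Backward induction on rounds shows that, with $j$ observations from $E$ still allowed, the remaining transcripts have affinity at least $(1-\xi)^j$. Indeed, integrating over the next reward contributes a factor $1$ outside $E$ and at least $1-\xi$ inside $E$. Total variation is therefore at most $\sqrt{1-(1-\xi)^{2n}}\le\sqrt{2n\xi}$. ∎

### C.1 Lower bound in Theorem 5

Put $n=d-1$, $h=c_1d/\sqrt{T\log T}$ and $\delta=h/20$, with $c_1$ a small universal constant. Give every arm the noise of Proposition 2, and take $m$ from part (b). Then $\sigma=1/40$ and $|m|\le1/5$.

The arms are $a_s=(1,s/\sqrt n)/\sqrt2$ for $s\in\{\pm1\}^n$. For $v\in\{\pm1\}^n$, let
$$f_v(a_s)=m+\delta-\frac{8\delta}n\operatorname{Ham}(s,v),$$
where $\operatorname{Ham}$ is Hamming distance. This function is linear with parameter $\sqrt2\,(m-3\delta,\ 4\delta v/\sqrt n)$, whose norm is at most $\sqrt2(|m|+7\delta)<1$.

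Flipping one coordinate of $v$ shifts each mean by $8\delta/n$. Proposition 2(a) applies with $y=8h/n\le16c_1/\sqrt{T\log T}$. For small $c_1$, Lemma 11, applied to all arms and all $T$ observations, bounds the total variation between neighboring instances by $1/2$.

Draw $v$ uniformly, and let $s_t$ index the arm played in round $t$. Each coordinate of $s_t$ differs from that of $v$ with probability at least $1/4$. Hence $\mathbb E\operatorname{Ham}(s_t,v)\ge n/4$, and $\Pr(\operatorname{Ham}(s_t,v)\ge n/8)\ge1/8$. On this event the played mean is at most $m$, while the best mean is $m+\delta$. By Proposition 2(b) and (3),
$$\mathbb E R(T)\ge\frac{T}{48}\,\Omega(\delta,h)\ge\frac{cT}{\sqrt{\log T}}\ \Omega\Big(\frac d{\sqrt T},\frac d{\sqrt T}\Big).\qquad∎$$

### C.2 Lower bound in Theorem 7

The Matérn RKHS consists of restrictions of functions on $\mathbb R^d$ whose squared norm is equivalent to
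$$\int|\hat f(\xi)|^2(1+|\xi|^2)^{\nu+d/2}\,d\xi.\tag{6}$$
The norm of a restriction is the least norm of an extension (see [13]). In particular, constants on $[0,1]^d$ have finite norm.

Let $T\ge3$. Fix $\delta$ in the range defining $M_T$ and put $\eta=(T\delta^{d/\nu})^{-1/2}$. Then $\max\{\delta,T^{-1/2}\}\le\eta\le1$. For small constants $c_1,c_2$, set
$$h=c_1\eta/\sqrt{\log T},\qquad \delta'=c_2\,\delta h/\eta.$$
Apply Proposition 2 to $(\delta',h)$ and use its noise at every arm. It supplies $m$ with $|m|\le4c_2$.

Divide $[0,1]^d$ into $N=k^d$ equal cubes, where $k=\lceil16\delta^{-1/\nu}\rceil$. Fix a smooth nonnegative bump with maximum $1$, supported inside the unit cube, and let $\varphi_i$ be its rescaling to cube $i$. By (6), $\|\varphi_i\|\le Ck^\nu\le C/\delta$. For small $c_2$, the functions $f_0=m$ and $f_i=m+\delta'\varphi_i$ all lie in $\mathcal F$.

Let $T_i$ count pulls in cube $i$. Under $f_0$, some $i$ has $\mathbb E_0T_i\le T/N$. With $n=\lfloor4T/N\rfloor$, Markov's inequality gives $\Pr_0(T_i\le n)\ge3/4$. Also $n\le1/(4\eta^2)\le T/4$.

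The instances $f_0$ and $f_i$ differ only in cube $i$, and by at most $\delta'$. Proposition 2(a) and Lemma 11 bound the total variation of their stopped transcripts by
$$\sqrt{2nC_0h^2\log(e/h)}\le1/4,$$
provided $c_1$ is small. The event $\{T_i\le n\}$ is determined by the stopped transcript, so $\Pr_i(T_i\le T/4)\ge1/2$.

Under $f_i$, each pull outside cube $i$ costs at least $\Omega(\delta',h)/6$. By (3),
$$\mathbb E_iR(T)\ge\frac T{16}\,\Omega(\delta',h)\ge\frac{cT}{\sqrt{\log T}}\,\Omega(\delta,\eta).$$
Taking the supremum over $\delta$ gives $R_T^*\ge cM_T/\sqrt{\log T}$. ∎

### C.3 Proof of Proposition 6

Take $\mathcal A=\{0,1\}$ and $f_v(a)=va$ for $v\in[-1,1]$. The true parameter is $-\Delta$, where $\Delta=T^{-1/2}$. At both arms the noise takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

The covering number at radius $T^{-2}$ is at least $T^2$, so the confidence parameter of NPCB satisfies $\beta_t\ge16\log T$. By Hoeffding's inequality, with probability at least $1-1/T$, the first $n$ rewards of arm $1$ have mean at least $-\Delta-2\sqrt{\log T/n}$ for every $n\le T$.

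The least-squares estimate is this sample mean clipped to $[-1,1]$. The optimistic mean of arm $1$ is therefore $1$ initially, and afterwards at least
$$\min\big\{1,\ -\Delta+2\sqrt{\log T/n}\big\}>0.$$
For $x\in(0,1]$, restricting the CPT integrals to $[0,x]$ gives
$$\pm\big[\mathcal V(\pm x)-\mathcal V(0)\big]\ge\big[w_\pm(\tfrac34)-w_\pm(\tfrac14)\big]\lambda_\pm x^\alpha>0.$$
Thus NPCB plays arm $1$ in every round and loses at least $c\Delta^\alpha$ each time. ∎

## Appendix D. Remaining Proofs from Section 5

### D.1 Upper bound in Theorem 5

The linear class has $\dim_E(\mathcal F,\delta)=O(d\log(e/\delta))$ by [4], and log covering number $O(d\log(e/\rho))$ at radius $\rho\le1$. Apply Corollary 4 with $\zeta=1/T$ and dyadic $\delta_0\asymp T^{-1/\alpha_0}$. Then $T\bar u(\delta_0)=O(1)$ and $\Gamma=\widetilde O(d^2)$. The last inequality in (3) gives the claimed rate. Additive constants are absorbed because $\Pi(\eta)\ge\bar u(1)$ for $\eta\le1$. ∎

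### D.2 Upper bound in Theorem 7

**Local approximation.** Let $j=\lfloor\nu\rfloor$, and consider a cube of side $s\le1$ centered at $a_0$. In the Fourier inversion formula for a least-norm extension of $f\in\mathcal F$, replace $e^{i\langle\xi,a-a_0\rangle}$ by its Taylor polynomial of degree $j$ when $|\xi|\le1/s$, and by zero otherwise. The result is a polynomial of degree at most $j$. By Cauchy–Schwarz and (6), its error on the cube is at most
$$C\Big(\int\min\{1,s|\xi|\}^{2j+2}|\xi|^{-2\nu-d}d\xi\Big)^{1/2}\le Cs^\nu.$$

At scale $\delta$, put $D=\lceil C_1\log(e/\delta)\rceil$ and $\rho=\delta/(8\sqrt D)$. Partition $[0,1]^d$ into $O(\rho^{-d/\nu})$ cubes on which this error is at most $\rho/2$.

The approximating polynomials are bounded by $2$ on their cube $Q$. After rescaling $Q$ to unit size, equivalence of norms lets us write them as $\langle v,\phi(a)\rangle$, with $\|\phi(a)\|\le1$ and $\|v\|\le C_2$. Here $C_2$ and the dimension $p$ of $v$ depend only on $d$ and $\nu$. A net of coefficients gives a $\rho$-cover of $\mathcal F|_Q$ with logarithmic size $O(\log(e/\rho))$.

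**Local Eluder dimension.** Suppose $a_1,\dots,a_{D+1}\in Q$ is a $\delta'$-independent sequence, with $\delta'\ge\delta$. The witnessing difference for $a_i$ is within $\rho$ of some $\langle v_i,\phi(\cdot)\rangle$ with $\|v_i\|\le2C_2$. Writing $\phi_i=\phi(a_i)$, we get
$$\sum_{l<i}\langle v_i,\phi_l\rangle^2\le(9\delta'/8)^2,\qquad |\langle v_i,\phi_i\rangle|\ge7\delta'/8.$$
Let $\lambda=(\delta/2C_2)^2$ and $A_i=\lambda I+\sum_{l<i}\phi_l\phi_l^\top$. Then $v_i^\top A_iv_i\le\frac{145}{64}\delta'^2$, so Cauchy–Schwarz gives $\phi_i^\top A_i^{-1}\phi_i\ge\frac{49}{145}>\frac13$. The determinant identity yields
$$(4/3)^{D+1}\le\big(1+(D+1)/\lambda\big)^p.$$
For sufficiently large $C_1$, this is false for every $\delta\le1$. Hence $\dim_E(\mathcal F|_Q,\delta)\le D$.

**Regret.** Take $\zeta=1/T$ and dyadic $\delta_0\in(\frac12T^{-\nu/d},T^{-\nu/d}]$. The partitions above give $\Gamma(\delta)=\widetilde O(\delta^{-d/\nu})$ uniformly over $\Lambda$. By (3), at a logarithmic cost we may replace $\eta(\delta)$ in Theorem 3 by $(T\delta^{d/\nu})^{-1/2}$.

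This function decreases in $\delta$ and equals $\delta$ at $\delta_1=T^{-\nu/(2\nu+d)}$. Up to logarithms, the scales contribute as follows.

- Scales above $\delta_1$ contribute at most $T\Omega(\delta_1,\delta_1)\le M_T$.
- Scales in $[T^{-\nu/d},\delta_1]$ contribute at most $M_T$ by definition.
- The scale $\delta_0$ and the first term of Theorem 3 contribute at most $T\bar u(\delta_0)\le T\Omega(T^{-\nu/d},1)\le M_T$.

Finally, $M_T\ge T\delta_1\bar u(1)\ge\bar u(1)$ absorbs the failure event. ∎

### D.3 Proof of Corollary 8

For a weight of index $\gamma$, the function $W(s)=w(\sin^2(\pi s/2))$ satisfies $W'(s)\le C\min\{s,1-s\}^{2\gamma-1}$. Hence $\omega(s)\le Cs^b$ on $(0,1]$, where $b=\min\{1,2\gamma\}$. Conversely, $\omega(s)\ge w(s^2)\ge cs^{2\gamma}$, and subadditivity gives $\omega(s)\ge s/2$. Thus $\omega(s)\asymp s^b$.

For $h\le1$, it follows that
$$\Omega(\delta,h)\asymp\delta^\alpha h^b\max_{1\le k\le1/h}k^{\alpha+b-1}=\delta^\alpha h^{\kappa-\alpha},\qquad\kappa=\min\{1,\alpha+2\gamma\}.$$
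Theorem 5 now gives the linear rates. In Theorem 7, the expression under the supremum is comparable to a power of $\delta$. Its order is attained at an endpoint, and the two endpoints give the two Matérn terms.

A discontinuous weight has $\omega(s)\ge c$ for all $s>0$, so $\Omega(\delta,h)\asymp\delta^\alpha$. A Prelec weight $w(p)=\exp(-(\log\frac1p)^\chi)$, with $0<\chi<1$, has $\omega(h)\ge w(1/T)=T^{-o(1)}$ for $h\ge T^{-1/2}$. Hence $\Omega(\delta,h)=\delta^\alpha T^{o(1)}$ throughout the ranges used in both theorems. This gives the last row. ∎
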